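# Fixed-Budget Best-Arm Identification Beyond Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed-budget best-arm identification (BAI), an agent must find the best of $K$ arms from a prescribed number of noisy observations. When rewards are linear in $d$ features and the gap is $\Delta$, successive elimination with a G-optimal design needs about $d/\Delta^2$ observations, up to logarithms in $K$. We determine how far this guarantee extends to other models. Consider models that are unions of $M$ convex sets and whose designs, on every subset of arms, are as good as those of a $d$-dimensional linear model. Once $M$ exceeds a fixed power of $K$, the minimax budget for error probability $\delta$ is of order
$$\Delta^{-2}\min\{K\log(1/\delta),\ d\log(M/\delta),\ d^2+d\log(1/\delta)\}.$$
In particular, such a model with $d^2$ arms can be as hard as an unstructured bandit. The same obstruction appears in $s$-sparse linear bandits with $p$ Gaussian features and polynomially many arms. There we prove a sharp threshold at budget $(s\log p)^2/\Delta^2$.

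## 1 Introduction

*Best-arm identification* (BAI) asks an agent to find the arm with the highest mean reward. In the *fixed-budget* (FB) setting (Audibert et al., 2010), the number of pulls $B$ is given and the agent is judged by its probability of error $\delta$. Without assumptions on the rewards, the budget must grow linearly with the number of arms $K$.

A reward model shared by the arms can remove this cost. Azizi, Kveton, and Ghavamzadeh (2021) proposed *Generalized Successive Elimination* (GSE), which repeatedly samples the surviving arms with a G-optimal allocation, fits the model, and discards half of the arms. For linear models in dimension $d$, with minimum gap $\Delta_{\min}$ and noise level $\sigma$, they prove
$$\delta\le O(\log K)\exp\left(-\Omega\left(\frac{B\Delta_{\min}^2}{\sigma^2d\log K}\right)\right).\tag{1}$$
They state a bound of the same form for generalized linear models (GLMs). They leave more general models to future work and suggest handling them through learned embeddings. Every step of GSE makes sense for an arbitrary model, and $d$ enters (1) only as the value of the G-optimal design. It is therefore natural to ask whether good designs suffice for a bound like (1).

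In this paper, we show that they do not, for any algorithm, and we find the correct bound. We measure a model by the size of its G-optimal allocations (Section 2) and give an elimination algorithm for arbitrary models (Section 3). Our main result is a matching lower bound (Section 4): the budget can be quadratic in $d$ with only $d^2$ arms. In Section 5, we show that sparse linear models with random features behave in the same way, and we find their exact leading constant. Section 6 verifies that the hard models have good allocations on every subset of arms. Section 7 compares our bounds with earlier ones.

## 2 Problem Formulation

Let $\mathcal A=[K]$, with $K\ge2$. A *model* is a set $\mathcal F\subseteq\mathbb R^K$ that is known to the agent and contains the vector $\mu$ of mean rewards. Pulling arm $i$ returns $\mu_i$ plus independent, centered, $\sigma^2$-sub-Gaussian noise. Our lower bounds use Gaussian noise. The optimal arm is unique, and its mean exceeds the second largest by $\Delta_{\min}$. After at most $B$ adaptively chosen pulls, the agent returns an arm $\zeta$. It errs if $\zeta$ is suboptimal. Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants.

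We say that $\mathcal F$ has *design dimension* at most $d$ if, for every nonempty $A\subseteq\mathcal A$, there is a multiset $S$ of at most $d$ arms from $A$ such that
$$\max_{i\in A}(f_i-g_i)^2\le\sum_{j\in S}(f_j-g_j)^2\qquad\text{for all }f,g\in\mathcal F.\tag{2}$$
In a linear model, $f_i=x_i^\top\theta$, this says that $\max_{i\in A}\|x_i\|^2_{V^{-1}}\le1$ for $V=\sum_{j\in S}x_jx_j^\top$. Thus (2) is the G-optimality property (Kiefer and Wolfowitz, 1960) that GSE uses on each set of surviving arms.

A linear model of dimension $n$ has design dimension between $n$ and $2n$ (Lemma 4). By repeating the same allocation, a GLM whose mean function has slopes in $[c_{\min},c_{\max}]$ has design dimension at most $2n\lceil c_{\max}^2/c_{\min}^2\rceil$.

We measure nonlinearity by the number $M$ of convex sets whose union is $\mathcal F$, where $M=\infty$ imposes no restriction. A linear model has $M=1$. A model that is linear in one of $M$ candidate embeddings is a union of $M$ subspaces.

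For a model $\mathcal F$, consider the least budget at which some algorithm has error at most $\delta$ on every $\mu\in\mathcal F$ with $\Delta_{\min}\ge\Delta$. The *minimax budget* $B^*$ is the supremum of this quantity over $K$-armed models that have design dimension at most $d$ and are unions of at most $M$ convex sets.

## 3 Shortlist Elimination

Algorithm 1 uses the model once, to reduce $K$ arms to $d$, and then compares those arms directly. It does not need to know $\Delta_{\min}$. Let $S$ satisfy (2) for $A=\mathcal A$.

> **Algorithm 1: Shortlist Elimination**
>
> 1. **Exploration:** Pull each element of $S$ exactly $n=\lfloor B/(2d)\rfloor$ times. Let $\bar y\in\mathbb R^S$ be the average rewards.
> 2. **Estimation:** Compute $\hat\mu_i$ from $\bar y$ for every arm $i$.
> 3. **Elimination:** Keep the $d$ arms with the largest estimates.
> 4. **Halving:** Select $\zeta$ among these arms with budget $B/2$.

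**Estimation (Line 2):** If $5^d\le KM/d$, let $\hat\mu$ minimize $\|\bar y-f_S\|$ over $f$ in the closure of $\mathcal F$. Otherwise, estimate each $\mu_i$ by pairwise tests between convex sets, as in Lemma A.2.

**Halving (Line 4):** Given $k$ arms and budget $B'$, let $n'=\lfloor B'/(8k)\rfloor$. In stage $t=1,2,\dots$, pull each remaining arm $tn'$ times and keep the half, rounded up, with the highest averages in that stage. Stop when one arm remains.

## 4 General Model

### 4.1 Analysis

**Theorem 1.** *Let $\mathcal F$ be a union of $M$ convex sets with design dimension at most $d\le K$. For $B\ge16d$, the error probability of Algorithm 1 satisfies*
$$\delta\le19\min\left\{\frac{KM}{d},\,5^d\right\}\exp\left(-\frac{B\Delta_{\min}^2}{512\,\sigma^2d}\right).\tag{3}$$

The exponent in (3) is that of a linear model, but the prefactor can be exponential in $d$. Our main result shows that this is unavoidable.

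**Theorem 2.** *There is an absolute constant $C_0$ such that, for all $1\le d\le K$, $K^{C_0}\le M\le\infty$, $0<\Delta\le\sigma$, and $0<\delta\le1/8$,*
$$B^*\asymp\frac{\sigma^2}{\Delta^2}\min\left\{K\log\frac1\delta,\ \ d\log\frac M\delta,\ \ d^2+d\log\frac1\delta\right\}.\tag{4}$$

Both theorems are proved in Appendix A.

Take $K=d^2$, $M=\infty$, and $\delta=1/8$. Then $B^*\asymp K\sigma^2/\Delta^2$, the budget of an algorithm that ignores the model. Hence (1) fails for general models even after substantial weakening. For constants $a$ and $\alpha$, a guarantee
$$\delta\le K^a\exp\left(-\frac{B\Delta_{\min}^2}{\sigma^2d^{\alpha}\log^aK}\right)$$
can hold for all models only if $\alpha\ge2$.

Theorem 2 does not cover $M<K^{C_0}$. In that range, Theorem 1 already gives budget $O(\sigma^2d\log(K/\delta)/\Delta^2)$, the familiar order for linear models.

### 4.2 Proof Sketch

Comparing two instances cannot prove (4). If they have different optimal arms and gaps at least $\Delta$, then some mean differs by at least $\Delta$. By (2), $O(\sigma^2d\log(1/\delta)/\Delta^2)$ pulls tell them apart.

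Instead, we give each arm $k$ many instances in which it is optimal. In each instance, the means of the other arms form a weak random pattern. The patterns are distinct enough for (2) to hold. However, a mixture of the patterns assigned to $k$ looks like independent Gaussian means, whatever $k$ is, until the budget is large enough to decode the pattern.

Set $\sigma=1$, and fix $\eta\in(0,0.01]$ and an integer $s\ge1$. Let $X\in\mathbb R^{K\times p}$ have independent $\mathcal N(0,1)$ entries and columns $X^c$. The agent knows $X$. We call $p$ *large* if $p\ge(Ks)^C$ for a sufficiently large $C$ that depends only on $\eta$. Write $b=\sqrt{\log p}$ and $D=s\log p$, and define
$$I_k=\{c:\ b\le X_{kc}\le2b,\ \ |X_{jc}|\le\eta b\text{ for all }j\ne k\}.$$
For $\tau>0$ and $h\ge0$, the hard instances are
$$\mu=\tau\Big(s^{-1/2}\sum_{l=1}^sX^{c_l}+he_k\Big),\qquad k\in\mathcal A,\quad c_1,\dots,c_s\in I_k.\tag{5}$$
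Arm $k$ is optimal in (5), with gap at least $\tau(h+(1-\eta)\sqrt D)$.

Let $Q$ be the law of the interaction when $\mu=\tau w$ and $w$ is a standard Gaussian vector. If arm $j$ is pulled $n_j$ times with total reward $Y_j$, put
$$\lambda_j=n_j\tau^2,\qquad t_j=\frac{\lambda_j}{1+\lambda_j},\qquad u_j=\frac{\tau Y_j}{1+\lambda_j}.$$
Under $Q$, the posterior of $w_j$ is $\mathcal N(u_j,1-t_j)$. Its density relative to $\mathcal N(0,1)$ is
$$L_j(x)=\sqrt{1+\lambda_j}\,\exp\left(\frac{x^2}2-\frac{(1+\lambda_j)(x-u_j)^2}2\right).\tag{6}$$
We call a state $(u,\lambda)\in\mathbb R^K\times[0,\infty)^K$ *regular* if
$$\sum_j\lambda_j\le(1-10\eta)D,\qquad\|u\|_\infty\le\frac{\eta b}2,\qquad\|u\|^2\le\sum_jt_j+2\eta D.\tag{7}$$

**Lemma 1.** *Let $p$ be large and $B\tau^2\le(1-10\eta)D$. For any algorithm, the final state is regular with $Q$-probability at least $1-2\eta$.*

The next lemma is the main step. It holds for all regular states at once, so the agent may choose its pulls using both $X$ and past rewards.

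**Lemma 2.** *Let $p$ be large. With probability at least $1-1/p$ over $X$, each arm $k$ has a measure $\pi_k$ on $I_k^s$, of total mass at most one, such that every regular state satisfies*
$$\int\prod_{j\ne k}L_j\Big(s^{-1/2}\sum_{l=1}^sX_{jc_l}\Big)\,d\pi_k(c_1,\dots,c_s)\ge1-4\eta.$$

Thus almost all evidence for arm $k$ must come from pulling it, and a typical arm is pulled only $B/K$ times.

**Lemma 3.** *Let $p$ be large, let $X$ satisfy Lemma 2, and let $B\tau^2\le(1-10\eta)D$. Every algorithm errs on some instance (5) with probability at least*
$$\Big(1-\frac1K-10\eta\Big)\exp\left(-\frac{2B\tau^2(h+2\sqrt D)^2}{\eta^2K}\right).$$

For Theorem 2, we take $s=1$, $h\asymp\sqrt d$, and $\log p\asymp\min\{\log M,d\}$.

## 5 Sparse Linear Model

We now let the rows of the Gaussian matrix $X$ be the arm features and study
$$\mathcal F_{X,s}=\{X\theta:\ \theta\in\mathbb R^p\text{ has at most }s\text{ nonzero entries}\}.$$
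This is a basic model with an unknown embedding. Its design dimension is $O(s\log p+s\log^2K)$ by Lemma 5. If the support of $\theta$ were known, Theorem 1 would give constant error with budget $O(\sigma^2s\log K/\Delta^2)$.

### 5.1 Analysis

Define $B_0=\sigma^2(s\log p)^2/\Delta^2$.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. If $p\ge(Ks)^C$, then with probability at least $1-\varepsilon$ over $X$, both statements below hold for all $\Delta,\sigma>0$.*

*(a) If $B\le(1-\varepsilon)B_0$, every algorithm errs with probability at least*
$$\Big(1-\frac1K-\varepsilon\Big)\exp\left(-\frac{CB\Delta^2}{\sigma^2K}\right)$$
*on some $\mu\in\mathcal F_{X,s}$ with $\Delta_{\min}\ge\Delta$.*

*(b) If $B\ge(1+\varepsilon)B_0$, $K\ge(s\log p)^2$, and $\Delta\le\sigma$, some algorithm errs with probability at most $\varepsilon$ on every $\mu\in\mathcal F_{X,s}$ with $\Delta_{\min}\ge\Delta$.*

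The proof is in Appendix B. Below the threshold, the error exponent is that of an unstructured bandit, up to a constant. When $K\gg(s\log p)^2$, the worst-case error falls from nearly one to nearly zero as $B$ crosses $B_0$. This happens, for example, with $K=s^3$, $p$ a large fixed power of $K$, and $s\to\infty$.

The following calculation explains the constant in $B_0$. About $p^{1-\alpha}$ columns have an entry near $\sqrt{2\alpha\log p}$ in row $k$. A sum of $s$ such columns, scaled to gap $\Delta$, has variance $\tau^2=\Delta^2/(2\alpha D)$ on the other arms. One pull reveals about $\tau^2/(2\sigma^2)$ nats, and $k$ stays hidden until $(1-\alpha)D$ nats are revealed. This takes $4\alpha(1-\alpha)B_0$ pulls, which is largest at $\alpha=1/2$. The algorithm in (b) matches this by thresholding the coefficients differently for each arm.

## 6 G-Optimal Allocation

It remains to show that the hard models have small allocations. We start from a known fact about volumetric spanners (see Bhaskara et al., 2023).

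**Lemma 4.** *Let $\mathcal F$ be a subspace of dimension $n$. For every nonempty $A\subseteq\mathcal A$, some set $S\subseteq A$ of at most $2n$ distinct arms satisfies (2). For $A=\mathcal A$, at least $n$ arms are needed.*

A restricted isometry property of $X$ does not give (2) for every $A$, because $A$ may consist of arms on which some sparse vector nearly vanishes. We show that such vectors can be covered by $O(s\log K)$ columns, and we apply Lemma 4 to those columns.

**Lemma 5.** *Let $p$ be large. With probability at least $1-1/p$ over $X$:*

*(a) The model $\mathcal F_{X,s}$ has design dimension $O(s\log p+s\log^2K)$.*

*(b) If $s=1$, then for all $\tau$ and $h$, the set of instances (5) has design dimension at most $32h^2+500\log p$.*

Both lemmas are proved in Appendix C.

## 7 Related Work

**Linear models.** GSE, Peace (Katz-Samuels et al., 2020), and OD-LinBAI (Yang and Tan, 2022) address FB BAI with known features. Maiti et al. (2026) obtain budget $O(\sigma^2d\log(K/(d\delta))/\Delta^2)$ by forming a list of $d$ arms and running median elimination (Even-Dar et al., 2002). Algorithm 1 has the same two phases, and its halving analysis follows Karnin et al. (2013). By the bound of Maiti et al., a linear model can require $d^2\sigma^2/\Delta^2$ pulls at constant confidence only if it has exponentially many arms. Theorem 2 needs only $d^2$ arms.

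**General models.** Upper bounds based on the eluder dimension (Russo and Van Roy, 2013) or the decision-estimation coefficient (Foster et al., 2021) multiply an exploration cost by the logarithmic size of the model. For convex models, Chen et al. (2024) instead use the logarithm of a fractional covering number, which is at most $\log K$. Their lower bounds involve the exploration cost and this logarithm separately. Theorem 2 gives a product lower bound, $d\min\{\log M,d\}$, whose second factor can be polynomial in $K$. We know of no earlier tight bound of this kind.

**Sparse models.** Yavas and Tan (2023) study FB BAI with a known lower bound on the nonzero coefficients. Their exponent is nearly optimal for fixed $s$ as $B\to\infty$. Their lower bound reveals the support to the agent, so it cannot detect the threshold $B_0$. The regret lower bounds of Hao et al. (2020) and Jang et al. (2022) use specially constructed arm sets of size exponential in $s$. Theorem 3 holds for typical arm sets of polynomial size.

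**Estimating functionals.** The $\log M$ cost of estimating a linear functional over a union of convex sets is due to Cai and Low (2004); see also Juditsky and Nemirovski (2020). Lemma A.2 is a version of this result based on the tests of Birgé (2006), so Theorem 1 mainly assembles known ideas. Dense functionals of sparse vectors are known to be hard to estimate (Cai and Guo, 2017), and estimators that adapt to the loadings appear in Xie and Huang (2025). These lower bounds do not transfer to BAI, where each mean can be sampled directly. Theorem 3(b) uses the debiasing idea of Zhang and Zhang (2014).

**Soft covering.** Lemma 2 is a soft-covering statement (Wyner, 1975; Han and Verdú, 1993) for a sparse superposition code (Joseph and Barron, 2012). Goldfeld et al. (2016) used soft covering with very high probability to take a union bound over the choices of an eavesdropper. We take the union over posterior states, which handles adaptive sampling. Reeves et al. (2019) prove a related all-or-nothing threshold for recovering a sparse vector from nonadaptive measurements.

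## 8 Conclusions

We determined the order of the minimax budget for FB BAI in models with small G-optimal allocations. Such allocations fix the error exponent at large budgets. Before that exponent applies, a model with $M$ convex pieces can require order $d\min\{\log M,d\}\sigma^2/\Delta^2$ pulls. An extension of GSE that keeps the guarantee (1) must therefore use more about the model than the quality of its designs. We did not address computation, and we leave open how the threshold in Theorem 3 changes when $p$ is only a small power of $K$.

## A General Model Proofs

We rescale so that $\sigma=1$ in all appendices. When $p$ is large, any fixed polynomial in $K$, $s$, $\log p$, and $1/\eta$ is smaller than any fixed positive power of $p$, where the power may depend on $\eta$. We use this without further comment.

**Lemma A.1.** *For $B'\ge8k$, halving uses at most $B'$ pulls. If its $k$ arms include the optimal arm, it errs with probability at most $3\exp(-n'\Delta_{\min}^2/4)$.*

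*Proof.* Let $k_t\ge2$ be the number of arms in stage $t$. Since $k_{t+1}-1\le(k_t-1)/2$, we have $k_t\le2(k_t-1)\le k2^{2-t}$. The number of pulls is therefore at most $4kn'\sum_tt2^{-t}=8kn'$.

Put $q=\exp(-n'\Delta_{\min}^2/4)$. In stage $t$, a suboptimal arm matches or beats the optimal arm with probability at most $q^t$. The optimal arm is removed only if at least $k_t/2$ arms do so. By Markov's inequality, this has probability at most $2q^t$. Finally, $\min\{1,2q/(1-q)\}\le3q$. ∎

**Lemma A.2.** *If $M<\infty$, each arm $i$ has an estimate $\hat\mu_i$, computed from $\bar y$, with $\Pr(|\hat\mu_i-\mu_i|\ge x)\le8Me^{-nx^2/32}$ for all $x>0$.*

*Proof.* For each convex piece $\mathcal C$ of $\mathcal F$ and each integer $a$, form the convex *cell*
$$\{f_S:\ f\in\mathcal C,\ a\le\sqrt n\,f_i<a+1\},$$
and call $a$ its level. Discard empty cells.

By (2), two cells whose levels differ by $l\ge2$ are at distance at least $(l-1)/\sqrt n$. Fix a hyperplane that separates them and is at distance at least $(l-1)/(2\sqrt n)$ from each. One cell *beats* the other if $\bar y$ lies on its closed side. The *score* of a cell is the supremum of its level differences from the cells that beat it, or zero if there are none. Choose a cell of minimal score, with level $\hat a$, and set $\hat\mu_i=(\hat a+1/2)/\sqrt n$.

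Fix a cell containing $\mu_S$, with level $a$. If $|\hat a-a|\ge2$, one of these two cells beats the other. By minimality, the true cell then has score at least $|\hat a-a|$. At most $2M$ cells have level difference $l$ from the true cell, and each beats it with probability at most $e^{-(l-1)^2/8}$.

For $z=x\sqrt n\ge3$, the probability in question is thus at most
$$2M\sum_{l\ge z-1/2}e^{-(l-1)^2/8}\le2Me^{-z^2/32}\sum_{j\ge0}e^{-j^2/8}\le8Me^{-z^2/32}.$$
For $z<3$, the claimed bound exceeds one. ∎

**Proof of Theorem 1.** Suppose first that Line 2 uses least squares. Inequality (2) extends to the closure of $\mathcal F$ and makes the sublevel sets compact, so a minimizer exists. It satisfies
$$\|\hat\mu-\mu\|_\infty\le\|\hat\mu_S-\mu_S\|\le2\|\bar y-\mu_S\|.$$
The optimal arm is ranked first unless $\|\bar y-\mu_S\|\ge\Delta_{\min}/4$. A $1/2$-net of the unit sphere with at most $5^d$ points bounds this probability by $5^de^{-n\Delta_{\min}^2/128}$.

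Otherwise, Lemma A.2 shows that a given suboptimal arm matches or beats the optimal arm with probability at most $16Me^{-n\Delta_{\min}^2/128}$. The optimal arm is removed only if at least $d$ arms do so. By Markov's inequality, this has probability at most $16(KM/d)e^{-n\Delta_{\min}^2/128}$.

Now add the error in Lemma A.1, and use $n\ge B/(4d)$ and $n'\ge B/(32d)$. ∎

**Proof of Lemma 1.** Let $P_\mu$ be the law of the interaction under means $\mu$, including the randomness of the algorithm. Then $dP_\mu/dP_0=\prod_j\exp(Y_j\mu_j-n_j\mu_j^2/2)$. Integrating against independent $\mathcal N(0,v)$ priors gives
$$Z(v)=\prod_j(1+n_jv)^{-1/2}\exp\left(\frac{vY_j^2}{2(1+n_jv)}\right).$$
Hence $dQ/dP_0=Z(\tau^2)$. Dividing the two densities gives the posterior stated in Section 4.2, together with
$$\frac{dP_{\tau w}}{dQ}=\prod_jL_j(w_j)\qquad\text{for every }w\in\mathbb R^K.\tag{8}$$

The first condition in (7) holds because $\sum_j\lambda_j\le B\tau^2$.

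Since $u_j$ is a conditional expectation of $w_j$, Jensen's inequality shows that it is $1$-sub-Gaussian. The second condition therefore fails with probability at most $2Kp^{-\eta^2/8}\le\eta$.

For the third condition, the ratio $Z((1+\eta)\tau^2)/Z(\tau^2)$ has $Q$-expectation one. Its logarithm is
$$\sum_j\left(\frac{\eta u_j^2}{2(1+\eta t_j)}-\frac{\log(1+\eta t_j)}2\right)\ge\frac{\eta\|u\|^2}{2(1+\eta)}-\frac\eta2\sum_jt_j.$$
With probability at least $1-\eta$, the ratio is at most $1/\eta$. Since $\sum_jt_j\le D$, we then have
$$\|u\|^2\le(1+\eta)\sum_jt_j+\frac{2(1+\eta)}\eta\log\frac1\eta\le\sum_jt_j+2\eta D.\qquad∎$$

**Proof of Lemma 2.** Fix $k$, and put
$$N=\lceil p^{1/2-\eta}\rceil,\qquad R=\lceil p^{\eta/2}\rceil,\qquad\Lambda=p^{1/2-2\eta}.$$

*Step 1: the measure.* A standard Gaussian lies in $[b,b+1/b]\subseteq[b,2b]$ with probability at least $p^{-1/2}/(12b)$. By the Chernoff bound, at least $\sqrt p/(24b)\ge RsN$ columns have $X_{kc}\in[b,2b]$, except with probability $e^{-\sqrt p/(96b)}$.

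Condition on such a row $k$. Arrange $RsN$ of these columns into $R$ batches, each consisting of $s$ groups of $N$ columns. Their entries outside row $k$ are still independent standard Gaussians. Choose a uniform batch, and then a uniform column from each of its groups. Let $\pi_k$ be the restriction of this law to $I_k^s$.

*Step 2: a typical set.* Fix a regular state. Let $\gamma$ be the standard Gaussian law of $z=(z_1,\dots,z_s)\in(\mathbb R^{K-1})^s$. For $T\subseteq[s]$, define
$$L(z)=\prod_{j\ne k}L_j\Big(s^{-1/2}\sum_lz_{lj}\Big),\qquad L_T=\mathbb E_\gamma\big[L\mid(z_l)_{l\in T}\big].$$
Let $\Gamma$ be the probability measure with density $L$ relative to $\gamma$. Let $\mathcal T$ be the event that $|z_{lj}|\le\eta b$ for all $l,j$ and $L_T\le\Lambda^{|T|}$ for all nonempty $T$. We claim that $\Gamma(\mathcal T)\ge1-\eta$.

Fix a nonempty $T$, and put $\rho=|T|/s$, $y=|T|^{-1/2}\sum_{l\in T}z_l$, and $w=s^{-1/2}\sum_lz_l$. Under $\gamma$, the vector $y-\sqrt\rho\,w$ is independent of $w$, and passing to $\Gamma$ changes only the law of $w$. Under $\Gamma$, the coordinates of $y$ are therefore independent, with
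$$y_j\sim\mathcal N(\sqrt\rho\,u_j,\ 1-\rho t_j).$$
Taking $|T|=1$ and using (7) gives $\Gamma(|z_{lj}|>\eta b)\le2p^{-\eta^2/8}$.

The function $L_T$ depends only on $y$, so it is the density of this law of $y$ relative to the standard Gaussian. A Gaussian integral gives
$$\mathbb E_\Gamma L_T^\eta=\prod_{j\ne k}(1-\rho t_j)^{-\eta/2}(1+\eta\rho t_j)^{-1/2}\exp\left(\frac{\eta(1+\eta)\rho u_j^2}{2(1+\eta\rho t_j)}\right).$$
We use $-\log(1-\rho t_j)\le\rho\lambda_j$ and $\log(1+\eta\rho t_j)\ge(1-\eta)\eta\rho t_j$. By (7), we also have $\sum_{j\ne k}u_j^2\le\sum_{j\ne k}t_j+1+2\eta D$. Hence
$$\begin{aligned}\log\mathbb E_\Gamma L_T^\eta&\le\frac{\eta\rho}2\sum_{j\ne k}\big(\lambda_j-(1-\eta)t_j+(1+\eta)u_j^2\big)\\&\le\frac{\eta\rho}2\big((1-10\eta)D+2\eta D+(1+\eta)(1+2\eta D)\big)\\&\le\frac\eta2(1-5\eta)|T|\log p.\end{aligned}$$
Markov's inequality gives $\Gamma(L_T>\Lambda^{|T|})\le p^{-\eta^2|T|/2}$. The claim follows, because
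$$1-\Gamma(\mathcal T)\le2Ksp^{-\eta^2/8}+(1+p^{-\eta^2/2})^s-1\le\eta.$$

*Step 3: one state.* Let $G=L\mathbf 1_{\mathcal T}$, and let $\bar G$ be the average of $G$ over the $N^s$ tuples of one batch. Then $\mathbb E\bar G=\Gamma(\mathcal T)\in[1-\eta,1]$.

Suppose that two tuples $z,z'$ use the same columns in exactly the positions $T$. If $T$ is empty, they are independent. Otherwise,
$$\mathbb E[G(z)G(z')]\le\mathbb E[G(z)L(z')]=\mathbb E[G(z)L_T(z)]\le\Lambda^{|T|}.$$
The fraction of such pairs is at most $N^{-|T|}$. Therefore $\operatorname{Var}\bar G\le(1+\Lambda/N)^s-1\le\eta^2$, and
$$\mathbb E\min\{\bar G,1\}\ge\mathbb E\bar G-\mathbb E|\bar G-\mathbb E\bar G|\ge1-2\eta.$$
The batches are independent, and $G$ vanishes on tuples outside $I_k^s$. Hoeffding's inequality thus gives $\int L\,d\pi_k\ge1-3\eta$, except with probability $e^{-2\eta^2R}$.

*Step 4: all states.* The regular states lie in the box $[-b,b]^K\times[0,D]^K$. On $I_k^s$, the argument of each $L_j$ with $j\ne k$ is at most $\sqrt D$ in absolute value. By (6), the derivatives of $\log L_j$ in $u_j$ and $\lambda_j$ are then at most $2(1+D)\sqrt D\le p$ in absolute value throughout the box.

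Partition the box into at most $p^{6K}$ cells of side at most $p^{-2}$. Within a cell, $\log L$ changes by at most $2K/p\le\eta$. Choose one regular state from each cell that contains one, and apply Step 3 to it. If all these applications succeed, every regular state has $\int L\,d\pi_k\ge(1-3\eta)e^{-\eta}\ge1-4\eta$.

After a union bound over $k$, the total failure probability is at most
$$K\big(e^{-\sqrt p/(96b)}+p^{6K}e^{-2\eta^2R}\big)\le1/p.\qquad∎$$

**Proof of Lemma 3.** Put $W=h+2\sqrt D\ge1$ and $\beta=B\tau^2/K$. Every instance (5) has $|\mu_k|\le\tau W$. The worst error among these instances is at least $K^{-1}\sum_k\int P_\mu(\zeta\ne k)\,d\pi_k$. By (8) and Lemma 2, this is at least
$$\frac{1-4\eta}K\sum_k\mathbb E_Q\Big[\mathbf 1\{\zeta\ne k,\ (u,\lambda)\text{ is regular}\}\inf_{|x|\le W}L_k(x)\Big].\tag{9}$$

Treat $k$ as uniform and independent of the interaction. Then $\mathbb E\lambda_k\le\beta$. By the law of total variance, $\mathbb Eu_k^2=\mathbb Et_k\le\min\{1,\beta\}$. By Markov's inequality and Lemma 1, with probability at least $1-1/K-5\eta$ the indicator in (9) equals one and
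$$\lambda_k\le\beta/\eta,\qquad u_k^2\le\min\{1,\beta\}/\eta.$$
On this event, (6) gives, for $|x|\le W$,
$$-\log L_k(x)\le|u_k|W+\frac{u_k^2}2+\lambda_k(W^2+u_k^2)\le\eta+\frac{2\beta W^2}{\eta^2}.$$
Here we used $|u_k|W\le\eta+u_k^2W^2/(4\eta)$. Substitute this into (9), and note that $(1-4\eta)e^{-\eta}(1-1/K-5\eta)\ge1-1/K-10\eta$. ∎

**Proof of Theorem 2.** The upper bound follows from Theorem 1 and from Lemma A.1 applied to all $K$ arms, using $M\ge K$ and $\Delta\le1$.

For the lower bound, put $\ell=\min\{\log M,d\}$. It suffices to prove both
$$B^*\Delta^2\gtrsim d\log(1/\delta)\qquad\text{and}\qquad B^*\Delta^2\gtrsim\min\{K\log(1/\delta),\ d\ell\}.\tag{10}$$

The first bound is standard. We use the inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). For $d\ge2$, take the span of $e_1,\dots,e_d$. Under $\mu=\Delta e_1$, some arm $j\in\{2,\dots,d\}$ is pulled at most $B/(d-1)$ times in expectation. Comparing with $\Delta e_1+2\Delta e_j$ gives $4\delta\ge\exp(-2B\Delta^2/(d-1))$. For $d=1$, take the span of $e_1-e_2$. Comparing $\pm\Delta(e_1-e_2)$ gives $4\delta\ge\exp(-2B\Delta^2)$.

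The first bound implies the second when $d$ is bounded by an absolute constant, so assume that $d$ is large. Take $s=1$ and $\eta=0.01$, and let $C_0$ be an integer exponent that suffices in the definition of large $p$. Set
$$K'=\min\{K,d^2\},\qquad p=\big\lfloor\min\{M,e^{d/1000}\}\big\rfloor,\qquad h=\sqrt d/8,\qquad\tau=\Delta/h.$$
Then $p\ge(K')^{C_0}$ and $\log p\asymp\ell$. Fix $X\in\mathbb R^{K'\times p}$ that satisfies Lemmas 2 and 5.

Let $\mathcal F$ consist of the instances (5), padded with $K-K'$ arms of mean zero. The added arms do not affect (2), and an agent can simulate their rewards. The sets $I_k$ are disjoint, so $\mathcal F$ is a union of at most $p\le M$ points. Every instance has gap at least $\Delta$. By Lemma 5(b), the design dimension is at most $32h^2+500\log p\le d$.

Suppose that an algorithm has error at most $\delta$ on $\mathcal F$. If $B\tau^2>0.9\log p$, then $B\Delta^2\gtrsim d\ell$. Otherwise, Lemma 3 applies. Since $h+2b\le2h$, it gives
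$$\delta\ge0.4\exp(-8\cdot10^4\,B\Delta^2/K'),$$
so $B\Delta^2\gtrsim K'\log(1/\delta)$. Since $d^2\ge d\ell$, both cases give the second bound in (10). ∎

## B Sparse Model Proofs

Set $\eta=\varepsilon/100$.

**Proof of Theorem 3(a).** Take $h=0$ and $\tau=\Delta/((1-\eta)\sqrt D)$. The instances (5) belong to $\mathcal F_{X,s}$ and have gap at least $\Delta$. Moreover,
$$B\tau^2\le\frac{1-\varepsilon}{(1-\eta)^2}D\le(1-10\eta)D.$$
Lemma 3 gives error at least $(1-1/K-\varepsilon)\exp(-9B\Delta^2/(\eta^2K))$. The event in Lemma 2 does not depend on $B$, $\Delta$, or the algorithm. ∎

**Proof of Theorem 3(b).** Put $m=\lfloor\eta D^2\rfloor\le K$ and $q=\lceil8/\eta^2\rceil$. Let $\bar X$ be the first $m$ rows of $X$, and let $\Sigma=\bar X^\top\bar X/m$.

*Step 1: the features.* We require three properties of $X$.

1. Every entry of $\Sigma-I$ is at most $\eta/s$ in absolute value. By Bernstein's inequality, this fails with probability at most $2p^2e^{-m\eta^2/(8s^2)}$.
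2. We have $\sum_{i,c}\exp\big(X_{ic}^2/(2+2\eta)\big)\le p^{1+\eta}$. By Markov's inequality, this fails with probability at most $K\sqrt{1+1/\eta}\,p^{-\eta}$.
3. Each column has at most $q$ entries larger than $\eta b$ in absolute value. This fails with probability at most $p(2Kp^{-\eta^2/2})^q$.

For large $p$, these probabilities and the one in Lemma 2 sum to at most $\varepsilon$.

*Step 2: the algorithm.* Pull each of the first $m$ arms $\lfloor(1-\eta)B/m\rfloor$ times, and let $\bar y$ be the averages. Since $B\ge D^2$, the total number $n$ of these pulls is at least $(1-2\eta)B$. Define
$$r^2=2(1+\eta)(1+2\eta)\log p,\qquad\nu=\frac r{\sqrt n},\qquad\nu_{ic}=\sqrt{\frac{r^2-X_{ic}^2}n}.$$
Property 2 ensures that $|X_{ic}|\le r$. Let $\tilde\theta$ minimize $\|\bar X^\top(\bar y-\bar X\tilde\theta)\|_\infty$ over $s$-sparse vectors, and set
$$\hat\theta=\tilde\theta+\frac{\bar X^\top(\bar y-\bar X\tilde\theta)}m,\qquad\hat\mu_i=\sum_cX_{ic}\hat\theta_c\,\mathbf 1\{|\hat\theta_c|>\nu_{ic}+5\eta\nu\}.$$
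Keep the $qs+1$ arms with the largest $\hat\mu_i$. Run halving on them with the remaining budget, which is at least $\eta B$.

*Step 3: the noise.* Let $\mu=X\theta$, where $\theta$ has support $U$ with $|U|\le s$. Put $\xi=\bar X^\top(\bar y-\bar X\theta)/m$. Each $\xi_c$ is sub-Gaussian with variance proxy $\Sigma_{cc}/n\le(1+\eta)/n$. By property 2,
$$\Pr(\exists i,c:\ |\xi_c|>\nu_{ic})\le2\sum_{i,c}\exp\left(-\frac{r^2-X_{ic}^2}{2+2\eta}\right)\le2p^{-\eta}.$$
Also, $\Pr(\exists c\in U:|\xi_c|>\eta\nu)\le2sp^{-\eta^2}$. Assume that neither event occurs.

*Step 4: the estimates.* Put $v=\theta-\tilde\theta$. The choice of $\tilde\theta$ gives $\|\Sigma v+\xi\|_\infty\le\|\xi\|_\infty\le\nu$, so $\|\Sigma v\|_\infty\le2\nu$. Since $v$ is $2s$-sparse, property 1 gives $\|(\Sigma-I)v\|_\infty\le2\eta\|v\|_\infty$. Hence $\|v\|_\infty\le2\nu/(1-2\eta)$ and
$$\|\hat\theta-\theta-\xi\|_\infty=\|(\Sigma-I)v\|_\infty\le5\eta\nu.$$
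It follows that no column outside $U$ passes its threshold. A column in $U$ that passes has $|\hat\theta_c-\theta_c|\le6\eta\nu$, and one that does not has $|\theta_c|\le\nu_{ic}+11\eta\nu$. Therefore
$$|\hat\mu_i-\mu_i|\le\sum_{c\in U}|X_{ic}|(\nu_{ic}+11\eta\nu).$$

Put $E=sr^2/(2\sqrt n)$. Since $|x|\sqrt{r^2-x^2}\le r^2/2$, every arm has error at most $(1+22\eta)E$. By property 3, all but at most $qs$ arms satisfy $|X_{ic}|\le\eta b\le\eta r$ for all $c\in U$. Those arms have error at most $4\eta E$. Finally,
$$(1+26\eta)E\le\frac{(1+26\eta)(1+\eta)(1+2\eta)}{\sqrt{(1-2\eta)(1+\varepsilon)}}\,\Delta<\Delta.$$
The optimal arm thus outranks all but at most $qs$ arms and is kept.

By Lemma A.1, halving then errs with probability at most $3\exp(-\eta\log^2p/(128q))$. For large $p$, the total error is at most $\varepsilon$. ∎

## C G-Optimal Allocation Proofs

**Proof of Lemma 4.** For $A=\mathcal A$, inequality (2) makes $f\mapsto f_S$ injective, so $|S|\ge n$.

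For the upper bound, restrict $\mathcal F$ to $A$ and decrease $n$ if necessary, so that $f_i=x_i^\top\theta$ with $(x_i)_{i\in A}$ spanning $\mathbb R^n$. The cases $n=0$ and $|A|<2n$ are immediate. Otherwise, choose $S\subseteq A$ of size $2n-1$ to maximize $\det V$, where $V=\sum_{j\in S}x_jx_j^\top$.

Arms in $S$ satisfy (2) trivially. For $i\in A\setminus S$, put $V'=V+x_ix_i^\top$. Then
$$n\det V'=\sum_{j\in S\cup\{i\}}\det(V'-x_jx_j^\top)\le2n\det V.$$
Since $\det V'=(1+x_i^\top V^{-1}x_i)\det V$, we get $x_i^\top V^{-1}x_i\le1$. The Cauchy–Schwarz inequality gives (2). ∎

**Proof of Lemma 5.** We use the following bounds of Davidson and Szarek (2001) for an $a\times a'$ standard Gaussian matrix. Its largest singular value exceeds $\sqrt a+\sqrt{a'}+t$ with probability at most $e^{-t^2/2}$. If $a\ge a'$, its smallest singular value is below $\sqrt a-\sqrt{a'}-t$ with probability at most $e^{-t^2/2}$. Write $X_S$ for the rows of $X$ in $S$, and $\theta_J$ for $\theta$ with its entries outside $J$ set to zero.

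*Step 1: an upper bound.* Take a union bound over sets of rows and supports, with $t^2=2(|S|\log K+(2s+3)\log p)$. Except with probability $p^{-2}$, every set $S$ and every $2s$-sparse $\theta$ satisfy
$$\|X_S\theta\|^2\lesssim(|S|\log K+s\log p)\|\theta\|^2.\tag{11}$$

*Step 2: a lower bound outside a few columns.* Put $m=\lceil100s\log p\rceil$. We claim that, except with probability $p^{-2}$, every set $S_0$ of $m$ arms has a set $J$ of at most $40s\log K$ columns such that
$$\|X_{S_0}\theta\|\ge\tfrac14\sqrt m\,\|\theta_{J^c}\|\qquad\text{for all }2s\text{-sparse }\theta.\tag{12}$$
Start with $J=\emptyset$. While some $\theta$ violates (12), add its support to $J$. It suffices to show that this never lasts for $q=\lceil20\log K\rceil$ steps.

Fix $S_0$ and supports $U_1,\dots,U_q$, each containing a column absent from the earlier ones. To analyze step $l$, condition on the columns in $J=U_1\cup\dots\cup U_{l-1}$. They determine whether the earlier supports carry violating vectors. In $\mathbb R^{S_0}$, project away from the columns in $U_l\cap J$. The columns in $U_l\setminus J$ become a standard Gaussian matrix with at least $m-2s$ rows and at most $2s$ columns.

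A violating vector supported on $U_l$ forces the smallest singular value of this matrix below $\sqrt m/4$. This has conditional probability at most $e^{-m/8}$. A union bound over $S_0$ and the supports gives
$$K^m\big(p^{2s}e^{-m/8}\big)^q\le K^me^{-qm/10}\le K^{-m}\le p^{-2}.$$

*Step 3: the allocations.* Fix $A$. If $|A|\le m$, take $S=A$. Otherwise, choose $S_0\subseteq A$ of size $m$ and let $J$ be as in Step 2.

For (a), apply Lemma 4 on $A$ to the span of the columns in $J$. This gives a set $S_1$ of at most $80s\log K$ arms. Put $D'=s\log p+s\log^2K$. For $i\in A$ and $2s$-sparse $\theta$, inequalities (11) and (12) give
$$\begin{aligned}|(X\theta)_i|&\le\|X_{S_1}\theta_J\|+|(X\theta_{J^c})_i|\\&\le\|X_{S_1}\theta\|+\|X_{S_1}\theta_{J^c}\|+|(X\theta_{J^c})_i|\\&\le\|X_{S_1}\theta\|+O\big(\sqrt{D'/m}\big)\|X_{S_0}\theta\|.\end{aligned}$$
Two copies of $S_1$ and $O(\lceil D'/m\rceil)$ copies of $S_0$ therefore satisfy (2). Their total size is $O(D')$.

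For (b), write $f^c=\tau(X^c+he_k)$ for $c\in I_k$. Apply Lemma 4 on $A$ to the span of the instances $f^c$ with $c\in J$. This gives a set $S_1$ of at most $80\log K$ arms, which handles all pairs with both columns in $J$.

Consider any other pair $c\ne c'$. By the definition of $I_k$, the added terms $he_k$ cannot reduce the difference in any coordinate, so $|f^c_j-f^{c'}_j|\ge\tau|X_{jc}-X_{jc'}|$. By (12),
$$\sum_{j\in S_0}(f^c_j-f^{c'}_j)^2\ge\frac{\tau^2m}{16},\qquad\text{while}\qquad\|f^c-f^{c'}\|_\infty\le\tau(h+3b).$$
Thus $S_1$ together with $\lceil16(h+3b)^2/m\rceil$ copies of $S_0$ satisfies (2). The total size is at most
$$80\log K+16(h+3b)^2+m\le32h^2+500\log p.\qquad∎$$
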